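# The Resolution Limit of Contrastive Learning for Underrepresented Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive learning (CL) has been observed to merge rare groups into similar majority groups, but it is not known how rare a group must be for this to happen. In this paper we determine that prevalence for the standard CL loss with temperature $\tau$ and dimension $d$. In almost every stochastic block model, a cohesive minority inside the tightest group is absorbed below a prevalence of order $\tau+d^{-1/2}$ and is kept apart above it. The term $\tau$ drops out precisely when the similarities are Euclidean, and for a class of such models we compute the transition exactly. We also show that $\tau+d^{-1/2}$ is the sharp worst-case threshold for allocation harm. Above it a linear probe recovers the minority, and below it the two groups can be mapped to the same point. Finally, we trace the limit to the normalization of the representations.

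## 1 Introduction

Underrepresentation can harm a group in two ways. A learned representation may fail to distinguish the group from a larger one, which is a *representation harm*. Decisions based on that representation may then be worse for the group, which is an *allocation harm*.

Maity et al. (2023) found both harms in contrastive learning. For example, subsampled automobiles in CIFAR10 drift into the cluster of trucks. They proposed a stochastic block model (SBM) to explain this and argued that the effect is generic. Their evidence for the merging of two groups in this model is numerical. It leaves open which groups are at risk, and whether a larger dimension or a lower temperature protects them.

A small example previews our answer. Take two groups of equal size with connectivities $\alpha_{11}=0.4$, $\alpha_{22}=0.2$ and $\alpha_{12}=0.1$. Inside the first group, let a minority of prevalence $\pi_0$ have internal connectivity $0.8$. There are only three groups, and in a large graph even the node degrees separate the minority from its parent. Nevertheless, at all low temperatures and as $d\to\infty$, CL erases the distance between them exactly when $\pi_0\sqrt d$ stays below a constant close to $0.45$. At $d=128$ this asymptotic formula gives a prevalence of about $4\%$. We proceed as follows.

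1. In Section 2 we describe the model and the metrics.
2. In Section 3 we find the critical prevalence, which we call the *resolution limit*, for almost every SBM.
3. In Section 4 we prove that the same scale decides whether a downstream classifier can recover the minority.

### 1.1 Related works

**Minority collapse** was identified by Fang et al. (2021) in supervised learning, and Hong and Ling (2024) computed thresholds for it. For **contrastive losses under imbalance**, the closest results are those of Behnia and Thrampoulidis (2024), Nguyen et al. (2026) and Vock et al. (2026). Nguyen et al. prove that minority classes merge with *each other* when positive pairs never cross classes. Vock et al. show that the optimal logits are the log-similarities whenever these are realizable on the sphere, in which case imbalance has no effect. In these works the dimension plays no role once it exceeds the number of classes. We study merging into a *majority* group, and our threshold depends on $d$ however large $d$ is. Liao et al. (2026) study training dynamics under imbalance, and Davison et al. (2023) study community recovery by node2vec.

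The term **resolution limit** comes from Fortunato and Barthélemy (2007). Our proofs borrow the averaging of a Hessian over tangent directions from Mei et al. (2017), a self-concordance inequality from Bach (2010), and the rank–trace inequality behind the bound of Welch (1974).

## 2 Contrastive learning on block models

**Stochastic block model:** Samples have i.i.d. labels $Y_i\in[K]$ with positive probabilities $\Pi=(\pi_k)$. The edges $e_{ij}=e_{ji}$ are independent Bernoulli variables with means $\alpha_{Y_iY_j}$. The matrix $A=(\alpha_{km})$ is symmetric with positive entries. As in Maity et al. (2023), the representations are free unit vectors $v_i\in\mathbb R^d$ that minimize
$$
-\frac1n\sum_i\frac1{\sum_je_{ij}}\sum_je_{ij}\log\frac{\exp(v_i^\top v_j/\tau)}{\frac1n\sum_m\exp(v_i^\top v_m/\tau)} .
$$
Throughout, $\tau\le1$ and $d\ge2$.

**Large-sample limit:** A *configuration* is a random pair $X=(Y,V)$, where $Y\sim\Pi$ and $V$ has an arbitrary law $\nu_k$ on the sphere given $Y=k$. Primes denote an independent copy, and $\mathbb E'$ integrates over that copy. Put
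$$
p_{km}=\frac{\alpha_{km}}{\sum_j\pi_j\alpha_{kj}},\qquad s=\frac{V^\top V'}\tau,\qquad q=\frac{e^s}{\mathbb E'e^s}.
$$
Inside expectations, matrices are evaluated at $(Y,Y')$. A bar denotes symmetrization, as in $\bar p_{km}=(p_{km}+p_{mk})/2$. As $n\to\infty$, every limit point of empirical minimizers minimizes
$$
\mathcal L=-\mathbb E[ps]+\mathbb E\log\mathbb E'e^s \tag{1}
$$
(Lemma F.1). From now on, a *minimizer* is a global minimizer of (1).

**Metrics:** The average cosine distance between two groups is
$$
\mathbf D(k,m)=\mathbb E[1-V^\top V'\mid Y=k,Y'=m].
$$
Its natural unit is $\tau$, the distance that changes a logit by one. The *contrast* between two groups in the data is
$$
\Delta_{km}=p_{kk}+p_{mm}-p_{km}-p_{mk}.
$$

**The problem for group means:** Replacing each representation by its group mean leads to the convex program
$$
\min_{S\succeq0,\ S_{kk}\le1/\tau}F(S),\qquad F(S)=-\sum_{k,m}\pi_k\pi_mp_{km}S_{km}+\sum_k\pi_k\log\sum_m\pi_me^{S_{km}}. \tag{2}
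$$
On symmetric matrices, $F$ is constant along the all-ones matrix $J$, and its Hessian has kernel $\mathbb RJ$. So (2) has a unique solution $S^\star$ with $\max_kS^\star_{kk}=1/\tau$. We call a group that attains this maximum *tightest*.

Maity et al. (2023) state that every group collapses to a point, which would force $S_{kk}=1/\tau$ for all $k$. This does not hold in general, because group means may lie inside the ball (see Theorem 3.2). We do not use that statement.

## 3 Underrepresentation causes collapse below a resolution limit

**Setup:** Fix a base model $(\Pi,A)$ and a tightest group $l$. Move a mass $\pi_0\le\pi_l/2$ from group $l$ into a new group $0$. The minority relates to the other groups as its parent does, so $\alpha_{0k}=\alpha_{lk}$ for $k\in[K]$. It is more cohesive, with a fixed $\alpha_{00}\in(\max_k\alpha_{kk},1]$. Write $\rho=\alpha_{00}/\alpha_{ll}$.

**Metric:** We use the representation harm ratio of Maity et al. (2023). The reference model is the one in which minority and parent have equal size:
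$$
\mathrm{RH}=\frac{\mathbf D(0,l)\text{ at prevalence }\pi_0}{\mathbf D(0,l)\text{ at prevalence }\pi_l/2}.
$$
Our statements hold for every choice of minimizers in the numerator and the denominator.

### 3.1 The resolution limit

Call $A$ *Euclidean* if its entrywise logarithm is positive definite on $\mathbf 1^\perp$. Equivalently, $\alpha_{km}=\theta_k\theta_me^{-|u_k-u_m|^2}$ for positive weights $\theta_k$ and affinely independent points $u_k$. For $K\ge2$, both the Euclidean and the non-Euclidean matrices have positive measure. A typical non-Euclidean model has two very dissimilar groups that both resemble a third.

**Theorem 3.1.** *Fix $\Pi$. For Lebesgue-almost every symmetric $A\in(0,1)^{K\times K}$ and every $\alpha_{00}$ as above, set*
$$
\pi_\star=\begin{cases}d^{-1/2}&\text{if $A$ is Euclidean,}\\ \tau+d^{-1/2}&\text{otherwise.}\end{cases}
$$
*There are $c,C>0$, and for each $\eta>0$ there is $c_\eta>0$, such that whenever $\tau\le c_\eta$ and $1/d\le c_\eta$:*

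1. *If $\pi_0\le c_\eta\pi_\star$, then $\mathrm{RH}\le\eta$.*
2. *If $\pi_0\ge C\pi_\star$, then $\mathrm{RH}\ge c$.*

*The first claim remains true if we only require $|\alpha_{0k}-\alpha_{lk}|\le\pi_\star$ for $k\in[K]$.*

The mechanism is as follows. To represent the minority, the model must make minority pairs more similar than parent pairs. The parent pairs already have cosine close to one, so the model must spread out *every other group*.

Spreading has two costs. In dimension $d$ it creates accidental inner products, which cost order $1/d$. It also shortens the group means, which costs order $\tau^2$ in a generic non-Euclidean model. The benefit falls only on minority pairs, whose total weight is $\pi_0^2$. The minority is therefore represented only when $\pi_0^2$ outweighs these costs.

### 3.2 The exact transition

For Euclidean $A$ and small $\tau$, the tightest groups are those with the largest $\alpha_{kk}$. The next theorem also assumes $\bar p\succeq0$. This holds, for instance, when all base groups have the same expected degree, and it holds in the example of Section 1.

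**Theorem 3.2.** *Let $A$ be Euclidean with $\bar p\succeq0$, and put*
$$
H=\sum_{k,m\in[K]}\pi_k\pi_m\bar p_{km}\log(\alpha_{ll}/\alpha_{kk}).
$$
*There is $\tau_0>0$ such that if $\tau\le\tau_0$, $d\to\infty$ and $\pi_0\sqrt d\to z\in(0,\infty)$, then*
$$
\mathrm{RH}\to\gamma/\log\rho\qquad\text{and}\qquad \mathbf D(l,l)/\tau\to\gamma .
$$
*Here $\gamma=0$ if $z^2p_{ll}(\rho-1)\le H$. Otherwise $\gamma$ is the positive root of*
$$
H+\gamma=z^2p_{ll}(\rho-e^\gamma).
$$

**Practical implications:** Having more dimensions than groups does not protect a minority. To protect a group half as large, the dimension must be multiplied by four. In a non-Euclidean model the temperature must also be halved. Neither change can substitute for the other.

## 4 The same limit governs allocation harm

We next ask whether a classifier trained on the representations can recover the minority. The first result applies to any pair of groups with positive contrast, and its constants do not depend on $K$.

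**Theorem 4.1.** *For $\kappa,\eta\in(0,1)$ there are $c=c(\kappa)>0$ and $C=C(\kappa,\eta)$ with the following property. Consider any SBM with connectivities in $[\kappa,1]$, and two groups with*
$$
\pi_l\ge\kappa,\qquad\Delta_{kl}\ge\kappa,\qquad\pi_k\ge C(\tau+d^{-1/2}).
$$
*At every minimizer, $\mathbf D(k,l)\ge c\tau$, and some halfspace separates the two groups with error at most $\eta$ on each.*

Theorem 3.1 makes a distance small, and a sensitive classifier might still detect a small distance. The second result shows that the loss of information can be total.

**Theorem 4.2.** *There is an absolute $c>0$ such that, for all $\tau\le1$, $d\ge2$ and $0<\pi_0\le c(\tau+d^{-1/2})$, some SBM has the following properties. Its connectivities lie in $[1/5,1]$. Group $0$ has prevalence $\pi_0$, group $1$ has prevalence at least $1/3$, and $\Delta_{01}\ge1/200$. Every minimizer maps both groups to the same single point.*

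**Results:** In Theorem 4.2 the error rates of any classifier on the two groups sum to at least one. Rebalancing the downstream training data therefore cannot help. Together, the two theorems identify $\tau+d^{-1/2}$ as the worst-case threshold for allocation harm caused by the representation.

## 5 Summary and discussion

We located the prevalence at which CL stops distinguishing a cohesive minority from a similar majority. Below it, representation harm occurs in almost every block model and allocation harm can be total. Above it, the groups stay apart and a linear probe succeeds.

**Mitigation without group annotations:** The mechanism in Section 3.1 uses the unit norm. Consider instead the logits $s=V^\top V'+b+b'$, where the vector $V\in\mathbb R^d$ and the per-sample bias $b$ are arbitrary bounded random variables. Let $\widehat\Delta_{km}$ be the contrast of the learned matrix $\mathbb E[q\mid Y=k,Y'=m]$.

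**Proposition 5.1.** *With these logits and $d\ge K-1$, the loss (1) has minimizers. Each of them satisfies $\widehat\Delta_{km}\ge\Delta_{km}$ for all pairs of groups, whatever their prevalences.*

On the sphere, by comparison, $\widehat\Delta_{0l}\to0$ below the resolution limit, by (13).

**Limitations:** We study global minimizers with free features and positive connectivities, and we let $n\to\infty$ first. Theorems 3.1 and 3.2 concern minorities inside a tightest group. The model in Theorem 4.2 depends on $\tau$, $d$ and $\pi_0$. We have not tested the predicted scaling on trained networks.

## A A simplification of the loss

**Notation.** Put $\beta=1/\tau$ and $\phi(t)=e^t-1-t$. Let $D(v,v')=\beta(1-v^\top v')$, which equals $\frac\beta2|v-v'|^2$ on the sphere. Write $D=D(V,V')$, and let $R$ be its maximum over the support. The symbol $\mathbb E_{km}$ conditions on $Y=k,Y'=m$. Define
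$$
B_{km}=\mathbb E_{km}D=\mathbf D(k,m)/\tau,\qquad\sigma_k=B_{kk},\qquad h_k=\mathbb E[V\mid Y=k],
$$
$$
y=\sqrt\beta(V-h_Y),\qquad x=y^\top y',\qquad\Sigma_k=\mathbb E[yy^\top\mid Y=k].
$$
Then $\operatorname{tr}\Sigma_k=\sigma_k$, $|y|^2\le2R$ and $\sum_k\pi_k\sigma_k\le\mathbb ED$. We realize $X$ on an atomless probability space. Positive constants $c,C$ may change from line to line.

For a symmetric $K\times K$ matrix $S$, put
$$
q^S_{km}=\frac{e^{S_{km}}}{\sum_j\pi_je^{S_{kj}}},\qquad\delta=s-S_{YY'},\qquad w=\delta-\log\mathbb E'[q^Se^\delta]=\log\frac q{q^S}.
$$
Since $\mathbb E'q^S=\mathbb E'[q^Se^w]=1$, substitution in (1) gives
$$
\mathcal L=F(S)+\mathbb E[(\bar q^S-\bar p)\delta]+\mathcal K,\qquad\mathcal K=-\mathbb E[q^Sw]=\mathbb E[q^S\phi(w)]\ge0. \tag{3}
$$
Also $\nabla F(S)_{km}=\pi_k\pi_m(\bar q^S-\bar p)_{km}$. As $q^{\log A}=p$, the matrix $\log A$ minimizes $F$ over all symmetric matrices.

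### A.1 Lower bounds

**Lemma A.1.** *Suppose the entries of $S$ differ by at most $M$. Then*
$$
\mathcal K\ge c(M)\frac{\operatorname{Var}\delta}{1+R},\qquad\operatorname{Var}\delta\ge\frac{(\mathbb ED-M)_+^2}{d+K}.
$$

*Proof.* Fix $X$ and let $f(t)=\log\mathbb E'[q^Se^{t\delta}]$. The range of $\delta$ has length at most $r=R+M$, so $|f'''|\le rf''$. Hence
$$
f(1)-f'(0)\ge f''(0)\int_0^1(1-t)e^{-rt}\,dt\ge\frac{f''(0)}{2+r}.
$$
The left side has mean $\mathcal K$, and $f''(0)\ge e^{-M}\operatorname{Var}(\delta\mid X)$. The Efron–Stein inequality and symmetry give $\operatorname{Var}\delta\le2\,\mathbb E\operatorname{Var}(\delta\mid X)$. This proves the first bound.

Now center $\delta$ in both arguments. The result is the kernel of an operator of rank at most $d+K$ and trace at least $\mathbb ED-M$. Its squared Hilbert–Schmidt norm is at most $\operatorname{Var}\delta$, and at least its squared trace divided by its rank. ∎

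**Lemma A.2.** *Suppose also that $R\le M$, $\mathcal K\le1$ and $\pi_k,\pi_m\ge1/M$. With $C=C(M)$,*
$$
\|\Sigma_k\|_F^2+\operatorname{Var}(|y|^2\mid Y=k)\le C\mathcal K,\qquad\mathbb E_{km}\phi(w)\ge\mathbb E_{km}\phi(x)-C\mathcal K^{5/4}.
$$

*Proof.* Since $w$ is bounded, $\mathbb Ew^2\le C\mathcal K$. On the block $(k,m)$ we have
$$
w=x+f(X)+g(X'),\qquad f=\mathbb E_{km}[w\mid X],\qquad g=\sqrt\beta\,h_k^\top y'.
$$
The three terms are bounded and orthogonal, so each has second moment at most $C\mathcal K$. On the block $(k,k)$ we have $\mathbb E_{kk}x^2=\|\Sigma_k\|_F^2$ and $|y'|^2=\sigma_k-2g$. This proves the first bound.

With $a=f+g$,
$$
\phi(x+a)=e^a\phi(x)+\phi(a)+(e^a-1)x\ge\phi(x)-(|f|+|g|)\phi(x)+(e^a-1)x.
$$
The function $\chi=\mathbb E_{km}[\phi(x)\mid X]$ is at most $Cy^\top\Sigma_my\le C\mathcal K^{1/2}$, and its mean is at most $C\mathcal K$. Cauchy–Schwarz gives $\mathbb E_{km}[|f|\chi]\le C\mathcal K^{5/4}$. The term with $g$ is handled in the same way.

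The last term has mean $\mathbb E_{km}[(e^f-1)y]^\top\mathbb E_{km}[(e^g-1)y']$. The first factor has norm at most $C\|\Sigma_k\|^{1/2}\mathcal K^{1/2}\le C\mathcal K^{3/4}$, and similarly for the second. ∎

### A.2 An upper bound

Let $S\succeq0$ with $S_{kk}\le\beta$, and let $d\ge2K$. Let $\tilde y$ be a random vector in a subspace of codimension $K$, with $|\tilde y|^2=\beta-S_{YY}$. In the orthogonal complement, choose vectors $u_k$ with Gram matrix $S$. Then $\tilde V=(u_Y+\tilde y)/\sqrt\beta$ is a unit vector. With $\tilde x=\tilde y^\top\tilde y'$, the inequality $\log t\le t-1$ gives
$$
\mathcal L(\tilde V)\le F(S)+\mathbb E[(q^S-p)\tilde x]+\mathbb E[q^S\phi(\tilde x)]. \tag{4}
$$
When the direction of $\tilde y$ is uniform given $Y$, we call $\tilde V$ the *isotropic filling* of $S$. If $\beta-S_{kk}\le M$ for all $k$, it satisfies
$$
\mathcal L(\tilde V)\le F(S)+\frac{\mathbb E[q^S(\beta-S_{YY})(\beta-S_{Y'Y'})]}{2(d-K)}+\frac{C(M)}{d^2}. \tag{5}
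$$

## B A proof of Theorem 3.1

Constants may depend on $K$ and on lower bounds for the base prevalences and for all connectivities. They do not depend on $\tau$, $d$ or $\pi_0$. A superscript $+$ refers to the model that includes the minority.

### B.1 The problem for group means

The $k$-th row of $S$ contributes to $F(S)$ at least
$$
\pi_k\Big(\log\min_j\pi_j+\sum_m\pi_mp_{km}(\max_jS_{kj}-S_{km})\Big).
$$
So the entries of a symmetric $S$ with $F(S)\le F(0)=0$ differ by at most $C$. In particular, $B^\star=\beta J-S^\star$ has entries in $[0,C]$. Write $\sigma_k^\star=B_{kk}^\star$ and $q^\star=q^{S^\star}$. Note that $\sigma_l^\star=0$.

Program (2) is strictly feasible, so there are multipliers $\mu_k\ge0$ with
$$
\Gamma=\nabla F(S^\star)+\operatorname{diag}\mu\succeq0,\qquad\Gamma S^\star=0,\qquad\mu_k\sigma_k^\star=0. \tag{6}
$$
Put $\Theta=\sum_k\mu_k=\mathbf 1^\top\Gamma\mathbf 1$. The diagonal of $\Gamma S^\star=0$ shows that $\Theta\le C$.

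For any configuration, the middle term of (3) with $S=S^\star$ equals $\beta\sum_{k,m}\Gamma_{km}h_k^\top h_m+\sum_k\mu_k\sigma_k$. Therefore
$$
\mathcal L-F(S^\star)\ge\sum_k\mu_k\sigma_k+\mathcal K. \tag{7}
$$

### B.2 Collapse below the limit

**Proposition B.1.** *Fix any base model, and let $\xi=\max_{k\in[K]}|\alpha_{0k}-\alpha_{lk}|$. Consider a sequence of problems with $\tau\le1$, $d\to\infty$, $\pi_0+\xi\to0$ and*
$$
\omega:=\pi_0(\pi_0+\xi)=o(\Theta+1/d).
$$
*Then minimizers of $\mathcal L^+$ satisfy $B_{0l}\to0$.*

*Proof.* In Steps 1 and 2 we merge the labels $0$ and $l$, and view a minimizer of $\mathcal L^+$ as a configuration of the base model. The connectivities of the two models differ by at most $2\omega$ in mean, so $\mathbb E|p^+-p|\le C\omega$. Since $\mathcal L^+-\mathcal L=\mathbb E[(p^+-p)D]$, every competitor $\tilde V$ whose $D$ is at most $C$ satisfies
$$
\mathcal L(V)\le\mathcal L(\tilde V)+C\omega(1+R). \tag{8}
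$$

**Step 1: $R$ is bounded.** Using the isotropic filling of $S^\star$ in (8), together with (7), gives
$$
\sum_k\mu_k\sigma_k+\mathcal K\le C/d+C\omega(1+R). \tag{9}
$$
Suppose that $\mathbb ED$ exceeds a large constant. Then $1+R\le C\,\mathbb ED$ by Lemma F.2(b), and $\mathcal K\ge c\,\mathbb ED/d$ by Lemma A.1. There are two cases.

- If every $\sigma_k\ge\mathbb ED/2$, then $\sum_k\mu_k\sigma_k\ge\Theta\,\mathbb ED/2$.
- If some $\sigma_k<\mathbb ED/2$, then $\mathbb E_{kk}\delta-\mathbb E\delta\ge\mathbb ED/2-C$. Lemma A.1 then gives $\mathcal K\ge c\,\mathbb ED$.

In both cases the left side of (9) is at least $c(\Theta+1/d)\mathbb ED$. Since $\omega=o(\Theta+1/d)$, it follows that $\mathbb ED$ and $R$ are bounded.

Now (9) gives $\mathcal K\to0$, so $\operatorname{Var}\delta\to0$. As $\mathbb E_{kk}\delta=\sigma_k^\star-\sigma_k$, we obtain
$$
\sigma_k=\sigma_k^\star+\sigma_l+o(1)\qquad\text{for all }k. \tag{10}
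$$

**Step 2: $\sigma_l\to0$.** Suppose that $\sigma_l\ge\gamma>0$ along a subsequence, and let constants depend on $\gamma$. Lemma A.2 and $\|\Sigma_l\|_F^2\ge\sigma_l^2/d$ give
$$
\mathcal K\ge c/d,\qquad\mathbb E[q^\star\phi(x)]\le(1+o(1))\mathcal K. \tag{11}
$$
We build a competitor by shrinking the existing fluctuations $y$.

First we free $K$ dimensions. Let $r$ be the component of $y$ along the $K$ eigenvectors of $\mathbb E[yy^\top]$ with the smallest eigenvalues, and put $\hat y=y-r$. Then $\mathbb E|r|^2\le C/d$. With Lemma A.2, this gives
$$
\mathbb E(r^\top r')^2\le C/d^2=o(\mathcal K),\qquad\mathbb E(|\hat y|^2-\sigma_Y)^2\le C\mathcal K.
$$
By (10), the event $\Omega=\{|\hat y|^2\ge\sigma_Y^\star+\gamma/2\}$ has probability at least $1-C\mathcal K$.

Set $\theta=\sqrt{\sigma_Y^\star}/|\hat y|$ on $\Omega$, and $\theta=0$ elsewhere. Then $\theta\le\theta_0$ for a constant $\theta_0<1$, and
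$$
\mathbb E\big(\theta-\sqrt{\sigma_Y^\star/\sigma_Y}\big)^2\le C\mathcal K.
$$
Since $\hat y$ is centered in each group, Cauchy–Schwarz gives
$$
|\mathbb E[\theta\hat y\mid Y=k]|^2\le C\|\Sigma_k\|\mathcal K=o(\mathcal K).
$$

In each group, let $\tilde y$ have the law of $\theta\hat y$ conditioned on $\Omega$, and apply (4) with $S^\star$. The linear term is $o(\mathcal K)$ by the last display. For the other term, convexity gives
$$
\phi\big(\theta\theta'(x-r^\top r')\big)\le\theta_0^2\,\phi(x-r^\top r').
$$
Moreover, $|\phi(x-r^\top r')-\phi(x)|\le C(|x||r^\top r'|+|r^\top r'|^2)$, which has mean $o(\mathcal K)$. Conditioning on $\Omega$ costs a factor $1+o(1)$. By (11),
$$
\mathcal L(\tilde V)-F(S^\star)\le(\theta_0^2+o(1))\mathcal K.
$$
Combining this with (7), (8) and (10) yields
$$
\Theta\gamma/2+(1-\theta_0^2-o(1))\mathcal K\le C\omega.
$$
As $\mathcal K\ge c/d$, this contradicts $\omega=o(\Theta+1/d)$.

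**Step 3: the minority follows its parent.** We now work in the model with the minority. The parent is at least half of the merged group, so $B_{ll}\to0$.

Take $v_0$ in the support of $\nu_0$ and $v_1$ in the support of $\nu_l$. The potentials $U_0$ and $U_l$ of Lemma F.2 differ by at most $C(\pi_0+\xi)$ on the support of $V$. Since $v_0$ minimizes $U_0$,
$$
U_l(v_0)-U_l(v_1)\le C(\pi_0+\xi).
$$
Each term of $U_l$ is convex on $\mathbb R^d$. Direct differentiation and Lemma F.3(a) give $\nabla U_l(v_1)=-2\beta\lambda v_1$ with $\lambda\ge-C/d$. Keeping the convexity remainder of only the last term of $U_l$, we get
$$
U_l(v_0)-U_l(v_1)\ge2\lambda D(v_0,v_1)+c\,\mathbb E'\big(D(v_0,V')-D(v_1,V')\big)^2.
$$
Restrict the expectation to $Y'=l$ and average over $v_0$ and $v_1$. This gives $(B_{0l}-B_{ll})^2\le C(\pi_0+\xi+1/d)\to0$. ∎

Steps 1 and 2 also apply with no minority, where $\omega=0$. So in any fixed model, as $d\to\infty$, minimizers have bounded $R$ and every tightest group has $\sigma_l\to0$.

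### B.3 Euclidean models

Let $A$ be Euclidean and $\xi=0$. There is $c_0$ with $\log A+c_0J\succeq0$. The matrix $\log A^+$ arises by duplicating row and column $l$ and then adding $\log\rho$ to the entry $(0,0)$. So for $\beta\ge c_0$, the matrix $S=\log A^++\beta J$ is feasible in (2), and $q^S=p^+$.

By (3) and (5), minimizers satisfy $\mathcal K\le C/d$ for this $S$. Lemmas A.1 and F.2(b) then give, uniformly in $\pi_0$,
$$
R\le C,\qquad\operatorname{Var}\delta\le C/d,\qquad|B_{0l}-B_{00}-\log\rho|\le\frac C{\pi_0\sqrt d}. \tag{12}
$$
The last bound holds because its left side equals $|\mathbb E_{00}\delta-\mathbb E_{0l}\delta|$, and both blocks have probability at least $\pi_0^2$.

### B.4 Final conclusion of Theorem 3.1

Let $\tau$ and $1/d$ be small. In the reference model we have $c\le B_{0l}\le C$. The lower bound is Theorem 4.1, whose proof does not use this appendix. The upper bound is Step 1 applied to the reference model.

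Exclude the null set of Lemma F.4. Then $\pi_\star^2\le C(\Theta+1/d)$ for small $\tau$, with $C$ depending on $A$. If the first claim failed, it would fail along a sequence with $\tau$, $1/d$ and $\pi_0/\pi_\star$ tending to zero and with $\xi\le\pi_\star$. This contradicts Proposition B.1.

For Euclidean $A$, the second claim follows from (12). Otherwise it follows from Theorem 4.1, since $\Delta_{0l}\ge\alpha_{00}-\alpha_{ll}$. ∎

## C A proof of Theorem 3.2

Take $\beta\ge c_0+\log\rho$ and keep $S$ from Section B.3, so that $\mathcal L^+=F^+(S)+\mathcal K$. Here $\sigma_k^\star=\log(\alpha_{ll}/\alpha_{kk})$.

Pass to a subsequence on which $\sigma_l\to\gamma$ and $B_{0l}-B_{00}\to u$. Since $\operatorname{Var}\delta\le C/d$ and $\pi_0d\to\infty$, we have $\sigma_k\to\sigma_k^\star+\gamma$ for $k\in[K]$, and $B_{0l}\to\gamma$. Thus $\gamma\ge0$ and $u\le\gamma$. Define
$$
\Psi(\gamma,u)=\frac12\sum_{k,m\in[K]}\pi_k\pi_m\bar p_{km}(\sigma_k^\star+\gamma)(\sigma_m^\star+\gamma)+z^2\rho\,p_{ll}\,\phi(u-\log\rho).
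$$

**A lower bound.** Each block contributes a nonnegative amount to $\mathcal K=\mathbb E[p^+\phi(w)]$. By Lemma A.2, the blocks with $k,m\in[K]$ contribute at least
$$
\sum_{k,m\in[K]}\pi_k\pi_m\bar p_{km}\mathbb E_{km}\phi(x)-o(1/d).
$$
Expand $\phi$ in its power series. Each matrix $(\mathbb E_{km}x^j)_{k,m}$ is a Gram matrix of moment tensors. The matrix $(\mathbb E_{km}x^2-\sigma_k\sigma_m/d)_{k,m}$ is the Gram matrix of the traceless parts of the $\Sigma_k$. Since $\bar p\succeq0$, the sum is at least $\frac1{2d}\sum\pi_k\pi_m\bar p_{km}\sigma_k\sigma_m$.

Next, $\pi_0\mathbb E_{0l}w^2\le C/d$ gives $\mathbb E_{0l}w\to0$. Therefore
$$
\mathbb E_{00}w=\mathbb E_{0l}w+B_{0l}-B_{00}-\log\rho\to u-\log\rho.
$$
Apply Jensen's inequality on the block $(0,0)$, where $p^+_{00}\to\rho\,p_{ll}$. Altogether, $\liminf d\mathcal K\ge\Psi(\gamma,u)$.

**A matching construction.** For $t\in[0,\log\rho]$, let
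$$
S^t=S-(t+\log\alpha_{ll})J+(t-\log\rho)e_0e_0^\top.
$$
As in Section B.3, $S^t\succeq0$. Its diagonal entries are $\beta$ for group $0$ and $\beta-\sigma_k^\star-t$ for $k\in[K]$. Modulo $J$, it differs from $S$ only in the entry $(0,0)$, so
$$
F^+(S^t)-F^+(S)\le\pi_0^2p_{00}^+\phi(t-\log\rho).
$$
By (5), minimizers satisfy $\limsup d\mathcal K\le\Psi(t,t)$.

**Final conclusion.** On $\{\gamma\ge0,\ u\le\gamma\}$ the function $\Psi$ is strictly convex. Its first term increases in $\gamma$, and for fixed $\gamma$ the best $u$ is $\min(\gamma,\log\rho)$. So its unique minimizer has the form $(t,t)$ with $t\le\log\rho$. The two bounds show that $(\gamma,u)$ is this minimizer. The derivative of $\Psi(t,t)$ is $H+t+z^2p_{ll}(e^t-\rho)$, which identifies $\gamma$.

In the reference model group $0$ is tightest, so $B_{00}\to0$ by the remark after Proposition B.1. By (12), that model has $B_{0l}\to\log\rho$. Hence $\mathrm{RH}\to\gamma/\log\rho$. ∎

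## D Proofs of Theorem 4.1 and Proposition 5.1

### D.1 The groups stay apart

Let $m_0=\min(\pi_k,\pi_l)\ge\kappa\pi_k$. We may assume $B_{kl}\le1/2$. Then some $v_0$ has $\mathbb E[D(v_0,V)\mid Y=l]\le1/2$, so $\mathbb P(D(v_0,V)\le1)\ge\kappa/2$. Lemma F.2(c) gives $R\le C$.

On the support, $D$ is $\sqrt{2R\beta}$-Lipschitz in each argument, so $q$ is $C\sqrt\beta$-Lipschitz. Coupling the two groups independently gives
$$
|\widehat\Delta_{kl}|\le C\sqrt{B_{kl}}. \tag{13}
$$
Apply Lemma F.3(b) with $g=m_0(\mathbf 1_{Y=k}/\pi_k-\mathbf 1_{Y=l}/\pi_l)$. It gives
$$
\kappa\le\Delta_{kl}\le C\sqrt{B_{kl}}+C(\tau^2+1/d)/m_0^2.
$$
The hypothesis on $\pi_k$ makes the last term at most $\kappa/2$. Hence $B_{kl}\ge c$.

### D.2 A linear probe succeeds

Exchange the representations of two pieces of equal mass, one from each group. This preserves the law of $V$, and hence the second term of (1). It changes $\pi_kh_k$ by some vector $\zeta$, and $\pi_lh_l$ by $-\zeta$. Minimality gives
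$$
2\mathbf a^\top\zeta+\Delta_{kl}|\zeta|^2\le0,\qquad\mathbf a=\sum_m(\bar p_{km}-\bar p_{lm})\pi_mh_m. \tag{14}
$$
Take pieces that shrink to points of the two supports. This shows that, for some $t$, we have $\mathbf a^\top v\ge t$ on group $k$ and $\mathbf a^\top v\le t$ on group $l$.

Errors can occur only if both groups put mass on $\{\mathbf a^\top v=t\}$. For pieces inside this set, (14) forces $\zeta=0$. So within this set both groups are concentrated at one common point $v_0$. Assigning that point to one group gives a halfspace with errors $0$ and $\min(\nu_k\{v_0\},\nu_l\{v_0\})$.

Suppose this minimum exceeds $\eta$, which includes the case $\mathbf a=0$. Then $R\le C(\kappa,\eta)$ by Lemma F.2(c). Choose a piece of mass $\eta m_0$ at $v_0$ from each group. Let $g$ be $1$ on the first piece, $-1$ on the second and $0$ elsewhere. Then $\mathbb E[qgg']=0$, and Lemma F.3(b) gives
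$$
\kappa\eta^2m_0^2\le C(\kappa,\eta)(\tau^2+1/d).
$$
This contradicts the hypothesis on $\pi_k$. ∎

### D.3 A proof of Proposition 5.1

Let $\mathcal C$ be the cone of symmetric matrices that are positive semidefinite on $\mathbf 1^\perp$. The matrix $(\mathbb E_{km}s)$ always lies in $\mathcal C$. When $d\ge K-1$, every element of $\mathcal C$ is realized by features that are constant on groups.

By the first bound in Section B.1, $F$ has a minimizer $S$ on $\mathcal C$. For this $S$ the middle term of (3) is nonnegative. So the minimum loss is $F(S)$, and every minimizer has $\mathcal K=0$, that is, $q=q^S$.

Adding a positive semidefinite matrix keeps $S$ in $\mathcal C$. Hence $\nabla F(S)\succeq0$, which means $\bar q^S\succeq\bar p$. Evaluate both quadratic forms at $e_k-e_m$. ∎

## E A proof of Theorem 4.2

### E.1 The model

Put $b=1/100$ and $a=1-\tau b$, and assume $\pi_0\le1/6$. Let $\pi_1=\frac12-\pi_0$, and add $d$ *outer* groups of mass $1/(2d)$ each.

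Choose a unit vector $u$, and unit vectors $\zeta_1,\dots,\zeta_d$ that form a centered regular simplex in $u^\perp$. Our candidate places groups $0$ and $1$ at $u$, and the outer groups at $au+\sqrt{1-a^2}\,\zeta_j$. Let $S$ be its matrix of logits. The entries of $S$ differ by at most $4b$.

Let $f$ equal $a$ on groups $0$ and $1$, and $-1$ on the outer groups. Then $\mathbb Ef=-\tau b/2$, and $\mathbb E[fV]=0$ for the candidate. Put $\epsilon=\tau^2b^2/4-\pi_0^2$, and prescribe
$$
\bar p=\bar q^S+b\Big(-ff^\top+e_0e_0^\top+\frac\epsilon{\pi_1^2}e_1e_1^\top\Big).
$$
This matrix has mean one. Since $|\epsilon|/\pi_1^2\le1/4$, its entries lie in $[4/5,6/5]$. By Lemma F.5 it comes from an SBM with connectivities in $[1/5,1]$. Its contrast is $\Delta_{01}=b(1+\epsilon/\pi_1^2)\ge1/200$.

The candidate has loss $F(S)$. So by (3), every minimizer satisfies
$$
0\ge\mathcal L-F(S)=b\big(\beta|\mathbb E[fV]|^2+\pi_0^2\sigma_0+\epsilon\sigma_1\big)+\mathcal K. \tag{15}
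$$

### E.2 A lower bound

We show that minimizers satisfy $\mathcal K\ge c_1\sigma_1/d$ for an absolute $c_1>0$. If $\mathbb ED\ge1/2$, Lemmas A.1 and F.2(b) give $\mathcal K\ge c\,\mathbb ED/d$. This suffices, since $\sigma_1\le3\,\mathbb ED$.

Suppose that $\mathbb ED<1/2$. Then $R\le C$, so $\mathcal K\ge c\operatorname{Var}\delta$. Put $T=S+(\mathbb E\delta)J$. Viewing kernels as operators on $L^2$, we have $\operatorname{Var}\delta=\|s-T\|_{HS}^2$.

Consider the functions of $Y$ that have mean zero and vanish on groups $0$ and $1$. They form a space of dimension $d-1$, on which $T$ acts as multiplication by
$$
\varsigma=\frac{\beta(1-a^2)}{2(d-1)}\in\Big[\frac b{2d},\,b\Big].
$$
The constant function is orthogonal to this space, and $\langle1,T1\rangle=\beta-\mathbb ED\ge1/2$. So the $d$ largest eigenvalues $t_1,\dots,t_d$ of $T$ are at least $\varsigma$.

Let $G=\beta\,\mathbb E[h_Yh_Y^\top]$ and $W=\mathbb E[yy^\top]$. Let $g_1\ge\dots\ge g_d$ be the eigenvalues of $G$, and let $W_{jj}$ be the diagonal entries of $W$ in a corresponding eigenbasis. Splitting $V$ into its group mean and its fluctuation gives
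$$
\|s-T\|_{HS}^2=\|\beta h_Y^\top h_{Y'}-T\|_{HS}^2+2\operatorname{tr}(GW)+\|W\|_F^2.
$$
By Hoffman and Wielandt (1953), the squared Frobenius distance between two symmetric matrices is at least the squared distance between their ordered spectra. So the first term is at least $\sum_{j\le d}(g_j-t_j)^2$. Therefore
$$
\operatorname{Var}\delta\ge\sum_{j\le d}\big[(g_j+W_{jj}-t_j)^2+2t_jW_{jj}\big]\ge2\varsigma\operatorname{tr}W\ge\frac{b\,\sigma_1}{3d}.
$$

### E.3 Final conclusion of Theorem 4.2

For a small absolute $c$, the condition $\pi_0\le c(\tau+d^{-1/2})$ gives $\pi_0\le1/6$ and $b\epsilon\ge-c_1/(2d)$. Then (15) yields $0\ge\mathcal K/2$. By Lemma A.1, $\delta$ is almost surely constant.

So $v^\top v'$ is constant as $v$ and $v'$ range over the supports of groups $0$ and $1$. Taking $v=v'$ shows that the constant is one. Both supports are therefore the same single point. ∎

## F Additional lemmas

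**Lemma F.1.** *Fix the model, $\tau$ and $d$. Almost surely, every limit point of the groupwise empirical laws of minimizers of the sample loss minimizes (1).*

*Proof.* By Hoeffding's inequality, the degree of node $i$ is $n\sum_m\pi_m\alpha_{Y_im}+o(n)$, uniformly in $i$. The same inequality and a net argument show that the matrix $(e_{ij}-\alpha_{Y_iY_j})$ has operator norm $o(n)$. Both statements hold almost surely.

Hence the sample loss equals $\mathcal L$ of the empirical laws plus $o(1)$, uniformly over all unit vectors $v_i$. The functional $\mathcal L$ is weakly continuous on the compact set of configurations. Every configuration is a limit of empirical ones, and the claim follows. ∎

**Lemma F.2.** *Consider a minimizer for an SBM with connectivities in $[\kappa,1]$. Put $Z(v)=\mathbb E'e^{-D(v,V')}$ and*
$$
U_k(v)=2\,\mathbb E'[\bar p_{kY'}D(v,V')]+\log Z(v)+\mathbb E'\big[e^{-D(v,V')}/Z(V')\big].
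$$

*(a) The law $\nu_k$ is supported on the minimizers of $U_k$ over the sphere.*

*(b) $R\le C(\kappa)(1+\mathbb ED)$.*

*(c) If $\mathbb P(D(v_0,V)\le1)\ge r>0$ for a unit vector $v_0$, then $R\le C(\kappa,r)$.*

*Proof.* Write $\mathcal L=\mathbb E[pD]+\mathbb E\log Z(V)$. Its derivative when $\nu_k$ moves toward a point mass at $v$ is $\pi_k(U_k(v)-\int U_k\,d\nu_k)$. This is nonnegative for every $v$, which gives (a).

Since $\kappa\le p\le1/\kappa$, Jensen's inequality gives
$$
\ell_k(v):=\mathbb E'[p_{kY'}D(v,V')]+\log Z(v)\ge\log\kappa.
$$
Thus $U_k(v)\ge\kappa\,\mathbb E'D(v,V')+\log\kappa$. On the other hand, $\mathbb EU_k(V)\le2\,\mathbb ED/\kappa+1$. By (a), $\mathbb E'D(v,V')\le C(1+\mathbb ED)$ on the support. The inequality $D(v,v')\le2D(v,V')+2D(v',V')$ now gives (b).

For (c), suppose $D(v_0,v)\le1$. Then $Z(v)\ge re^{-4}$. Also $\mathbb E'D(v,V')\ge\mathbb ED/2$, so $\ell_k(v)\ge\kappa\,\mathbb ED/2+\log r-4$. Constant configurations have zero loss, so $\mathbb E\ell_Y(V)=\mathcal L\le0$. Hence
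$$
r(\kappa\,\mathbb ED/2+\log r-4)\le\log(1/\kappa),
$$
and (b) completes the proof. ∎

**Lemma F.3.** *In the setting of Lemma F.2, suppose $R\le M$. Put $N=\bar p-\bar q$ and $\lambda=\mathbb E'[NV^\top V']$. With $C=C(\kappa,M)$:*

*(a) On the support, $\mathbb E'[NV']=\lambda V$ and $\lambda\ge-C/d$.*

*(b) Every random variable $g$ with $|g|\le1$ satisfies $\mathbb E[Ngg']\le C(\tau^2+1/d)$.*

*Proof.* Write $G=V^\top V'$. We have $q,|N|,|\lambda|\le C$ and $1-G^2\le2\tau M$.

For a bounded random vector $T\perp V$, move $V$ to $(V+tT)/|V+tT|$. The first derivative of the loss is $-2\beta\,\mathbb E[NT^\top V']$. It vanishes for all $T$, so $\mathbb E'[NV']=\lambda V$.

The second derivative is nonnegative. It is at most $-\mathbb E[N\ddot s]+\mathbb E[q\dot s^2]$, where
$$
\dot s=\beta(T^\top V'+V^\top T'),\qquad\ddot s=\beta\big(2T^\top T'-(|T|^2+|T'|^2)G\big).
$$
Sum over $T=g(I-VV^\top)e_i$ for $i=1,\dots,d$, and divide by $2\beta$. This gives
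$$
\mathbb E[Ngg'(d-2+G^2)]\le(d-1)\mathbb E[\lambda g^2]+\beta\,\mathbb E[q(g^2+g'^2)(1-G^2)].
$$
Consequently
$$
\mathbb E[Ngg']\le\mathbb E[(\lambda+C/d)g^2]. \tag{16}
$$
If $g$ is the indicator of an event of probability $\varepsilon$, the left side is $O(\varepsilon^2)$. Letting $\varepsilon\to0$ shows that $\lambda+C/d\ge0$ almost surely. Continuity then gives (a).

For (b), fix $u$ in the support and put $a=u^\top V$. Then $|1-a|\le\tau M$ and $\mathbb E'[Na']=\lambda a$. Since $\mathbb EN=0$, expanding the products gives
$$
\mathbb E\lambda=\mathbb E[\lambda(1-a)^2]-\mathbb E[N(1-a)(1-a')]\le C\tau^2.
$$
As $\lambda+C/d\ge0$, the right side of (16) is at most $\mathbb E\lambda+C/d$. ∎

**Lemma F.4.** *Fix $\Pi$. For almost every non-Euclidean $A$, we have $\liminf_{\tau\to0}\Theta/\tau^2>0$.*

*Proof.* Suppose $\Theta/\tau^2\to0$ along a sequence $\tau\to0$. By (6), $\Gamma B^\star=\beta(\Gamma\mathbf 1)\mathbf 1^\top$. Also $|\Gamma\mathbf 1|^2\le\|\Gamma\|\Theta$, because $\Gamma\succeq0$. The matrices $\Gamma$ and $B^\star$ are bounded, so a subsequence converges to a pair $(\Gamma,B)$ with
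$$
\Gamma=\nabla F(-B),\qquad\Gamma\mathbf 1=0,\qquad\Gamma B=0.
$$
Moreover, $-B$ is positive semidefinite on $\mathbf 1^\perp$.

If $\Gamma=0$, then $-B$ minimizes $F$, so it equals $\log A$ modulo $J$. As $A$ is not Euclidean, the quadratic form of $\log A$ on $\mathbf 1^\perp$ is singular. Such $A$ form a null set.

Otherwise $\Gamma$ has some rank $r\ge1$. The pair is determined by an $r$-dimensional subspace of $\mathbf 1^\perp$, a symmetric form $\Gamma$ on it, and a symmetric form $B$ on its orthogonal complement. Taking $B$ modulo $J$, these data form a manifold of dimension
$$
r(K-1-r)+\binom{r+1}2+\binom{K-r+1}2-1=\binom{K+1}2-1-r.
$$
They determine $\bar p_{km}=\bar q^{-B}_{km}-\Gamma_{km}/(\pi_k\pi_m)$ smoothly. So $\bar p$ lies in a null subset of the affine space of symmetric matrices with mean one, whose dimension is $\binom{K+1}2-1$.

The map $A\mapsto\bar p=\bar q^{\log A}$ is a submersion into this space, because the Hessian of $F$ has kernel $\mathbb RJ$. Preimages of null sets under a submersion are null. ∎

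**Lemma F.5.** *Let $Q$ be symmetric with entries in $[4/5,6/5]$ and $\mathbb EQ=1$. Then $Q=\bar p$ for some $A$ with entries in $[1/5,1]$.*

*Proof.* For $t\in\mathbb R^K$, consider
$$
\mathbb E\Big[Q\log\cosh\frac{t_Y-t_{Y'}}2\Big]-\mathbb E[(Q-1)t_Y].
$$
This is invariant under adding a constant to $t$, and it is at least $\frac15\mathbb E|t_Y-t_{Y'}|-\log2$. So it has a minimizer, which satisfies
$$
\sum_m\pi_mQ_{km}\Big(1-\tanh\frac{t_k-t_m}2\Big)=1\qquad\text{for all }k. \tag{17}
$$
Set $\alpha_{km}\propto Q_{km}/(e^{-t_k}+e^{-t_m})$. By (17), $p_{km}=Q_{km}(1-\tanh\frac{t_k-t_m}2)$, so $\bar p=Q$.

Apply (17) at the largest and at the smallest $t_k$, and use the subadditivity of $\tanh$ on $[0,\infty)$. This gives $\frac45\tanh\frac{t_{\max}-t_{\min}}2\le\frac25$, that is, $e^{t_{\max}-t_{\min}}\le3$. The entries of $A$ therefore differ by a factor of at most $9/2$. Scale the largest entry to one. ∎
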